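\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ACE}{\mathsf{ACE}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Th}{\hat{\Theta}}

\title{Deep Meta-Adaptive Nonlinear Control:\\ Global Guarantees for Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep meta-adaptive controller trains a neural network across environments and adapts a final linear layer within each one. We prove a global, end-to-end guarantee for solving this non-convex problem by gradient descent, in closed loop, under adversarial environments and disturbances. The algorithm is the Deep OMAC method of Shi et al.\ with two main changes: the meta-gradient uses a leave-one-out latent state, and the output layer is split into blocks with different learning rates. If the disturbance is bounded by $W$ and each environment lasts $T$ steps, the average control error is asymptotically at most $W+\Gamma(f)/\sqrt T$ times the gain of the nominal system. Here $\Gamma(f)$ is the factorization norm of the unknown dynamics, an infimum over all continuous representations. In the worst case this value cannot be improved, even by a controller that knows $f$. The environment is never observed, no diversity or excitation is assumed, and polynomial width suffices at every fixed depth. We also show that the original update can fail to learn a constant wind, and that neither change is enough by itself.
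\end{abstract}

\section{Introduction}
A robot that has worked under many conditions should adapt to the next one faster than it adapted to the first. A successful way to achieve this is to model the unknown force as $\phi(x)\hat c$, to train a network $\phi$ across environments, and to let a classical adaptive law update $\hat c$ within each environment \cite{shi,neuralfly,richards}. Shi et al.\ \cite{shi} gave this design an online formulation, Online Meta-Adaptive Control (OMAC), and proved its first non-asymptotic bounds. Their theorems require either a jointly convex loss or that the true environment parameter be revealed after each environment. The two variants that perform best in their experiments satisfy neither condition, and they leave an end-to-end guarantee for Deep OMAC open. There are two obstacles.

The first concerns learning. The loss is not convex in the pair $(\phi,\hat c)$, and a short environment does not identify its own parameter, so the meta-learner has no target to regress on. Existing proofs that gradient descent finds a shared representation rely on random, diverse tasks with Gaussian inputs \cite{collins,yuksel}.

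The second concerns feedback. The current network determines the states that the system visits, and hence its own training data. The gradients therefore depend on the learner's weights even when all environments and disturbances are fixed in advance. Randomized guarantees against an oblivious adversary do not apply.

\textbf{Main contributions.} We give a gradient method, leave-one-out OMAC (LOMAC), that overcomes both obstacles. For the bilinear model, we prove that on every trajectory it meets the error bound of optimally tuned gradient adaptation with the best representation in hindsight, up to a term that vanishes as the number of environments grows (Theorem~\ref{thm:main}). For deep networks, it competes with every continuous representation (Theorem~\ref{thm:deep} and Corollary~\ref{cor:universal}). The limiting error is minimax optimal including its constant, and it cannot be reached without transfer between environments (Theorem~\ref{thm:lower}). No such guarantee holds for the unmodified meta-update (Proposition~\ref{prop:fail}). To our knowledge, this is the first global guarantee for non-convex gradient-based representation learning in adversarial closed-loop control. Its main cost is an overparameterized latent state.

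\section{Problem statement}
We use the model of \cite{shi}, in which a controller faces $N$ environments in turn and spends $T$ steps in each.

\textbf{Notations:} A superscript $(i)$ indexes the environment and is dropped when it is clear. A subscript $t$ indexes time within an environment. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,P\rangle=\mathrm{tr}(A^\top P)$. The projection onto the Euclidean ball of radius $D$ is $\mathrm{sat}_D$.

In environment $i$ the state $x_t^{(i)}\in\R^n$ starts at $x_1^{(i)}=0$ and obeys
\begin{equation}\label{eq:dyn}
x_{t+1}^{(i)}=f_0(x_t^{(i)})+B(x_t^{(i)})u_t^{(i)}-f(x_t^{(i)},c^{(i)})+w_t^{(i)},\qquad 1\le t\le T.
\end{equation}
The maps $f_0$ and $B$ are known. The function $f$, the condition $c^{(i)}$ and the disturbance $w_t^{(i)}$ are unknown. We write $f_t^{(i)}=f(x_t^{(i)},c^{(i)})$.

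\textbf{Interaction protocol.} An adversary picks $c^{(i)}$ at the start of environment $i$, and picks $w_t^{(i)}$ after seeing $u_t^{(i)}$. It may know the controller's weights. The controller sees the states and never sees $c^{(i)}$.

\begin{definition}[Average control error]
$\ACE=\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\|x_{t+1}^{(i)}\|$.
\end{definition}

We count the terminal state where \cite{shi} counts the zero initial state, so our upper bounds also hold for their metric.

\begin{assumption}\label{ass}
The matrix $B(x)$ has rank $n$ for all $x$, and $\|w_t^{(i)}\|\le W$. A constant $D\ge W+\sup\|f\|$, $D>0$, is known. There are $\gamma>0$ and $0\le\rho<1$ such that $x_1=0$ and $x_{k+1}=f_0(x_k)+v_k$ imply $\|x_{t+1}\|\le\gamma\sum_{k\le t}\rho^{t-k}\|v_k\|$.
\end{assumption}

Assumption~\ref{ass} is in force throughout. A certainty-equivalence controller forms a prediction $\hat f_t$ and applies $u_t=B(x_t)^\dagger\hat f_t$. With $y_t=f_t-w_t$, it then observes the error
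\[
e_t=x_{t+1}-f_0(x_t)=\hat f_t-y_t .
\]

\begin{lemma}[\cite{shi}]\label{lem:iss}
Let $E^2=\frac1{NT}\sum_{i,t}\|e_t^{(i)}\|^2$. Then $\ACE\le\frac{\gamma}{1-\rho}E$.
\end{lemma}

Our predictions satisfy $\|\hat f_t\|\le D$. Hence $\|e_t\|\le2D$, and the state stays in the closed ball $\X$ of radius $R=2D\gamma/(1-\rho)$. The next definition measures how good the best representation on $\X$ is.

\begin{definition}[Factorization norm]
$\Gamma(f)$ is the infimum of all $\Gamma$ with the following property. For every $\epsilon>0$ there are an integer $h$, a continuous $\phi:\X\to\R^{n\times h}$ and vectors $b(c)\in\R^h$ such that, for all $x\in\X$ and all conditions $c$,
\[
\|\phi(x)\|\le1,\qquad\|b(c)\|\le\Gamma,\qquad\|f(x,c)-\phi(x)b(c)\|\le\epsilon .
\]
\end{definition}

This is a version of the classical $\gamma_2$ norm. It does not charge for the complexity of $\phi$ as a function of $x$.

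\begin{example}\label{ex}
Let $Y=(\chi_1,\dots,\chi_p)$ consist of continuous bumps of height one with disjoint supports in $\X$. Let $f(x,c)=c\sum_ks_k\chi_k(x)$ with $|c|\le1$ and unknown signs $s_k$. In the basis $Y$ the coefficient vector has norm up to $\sqrt p$, whereas $\Gamma(f)=1$.
\end{example}

\section{Leave-one-out OMAC (LOMAC) algorithm}

\textbf{Function class.} The representation is $\phi(x;\Th)=Y(x)\Th$, where $Y(x)\in\R^{n\times p}$ and $\|Y(x)\|\le1$. The matrix $Y$ is a known basis in the bilinear case and the last hidden layer in the deep case. The weights $\Th=[\Th_1,\dots,\Th_K]$ consist of $K$ blocks of size $p\times p$, with $4\le K\le N$, so $\hat c\in\R^{Kp}$. The initialization is small and nonsingular: for some $\sigma>0$,
\begin{equation}\label{eq:init}
\|\Th^{(1)}\|_F^2\le\frac1{2KT},\qquad \sigma_{\min}(\Th_j^{(1)})\ge\frac{\sigma}{\sqrt T}\quad\text{for all }j .
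\end{equation}
For example, $\Th_j^{(1)}=I/(K\sqrt{2pT})$ gives $\sigma=1/(K\sqrt{2p})$. Condition \eqref{eq:init} always implies $\sigma\le1/K$.

\textbf{Inner loop adaptive control.} The inner-adapter is the usual gradient law, started at zero. The prediction is saturated at level $D$.

\textbf{Outer loop online learning.} Deep OMAC differentiates the loss at step $t$ with the latent state held at $\hat c_t$, the sum of the inner updates made \emph{before} step $t$. We hold it at $\check c_t$, the sum of all inner updates \emph{except} the one made at step $t$. Block $j$ uses the learning rate $\eta_j=j/(2N)$ and a weight decay of order $\eta_j^2$. There is no projection.

\begin{algorithm}[h]
\caption{Leave-one-out OMAC (LOMAC)}\label{alg}
\DontPrintSemicolon
\KwIn{$D$; weights $\Th^{(1)}$ satisfying \eqref{eq:init}; rates $\eta_j=j/(2N)$ for $j=1,\dots,K$}
\For{$i=1,\dots,N$}{
Set $\hat c_1=0$\;
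\For{$t=1,\dots,T$}{
Compute $\phi_t=\phi(x_t;\Th^{(i)})$ and $\hat f_t=\mathrm{sat}_D(\phi_t\hat c_t)$\;
Apply $u_t=B(x_t)^\dagger\hat f_t$ and observe $e_t=x_{t+1}-f_0(x_t)$\;
Inner-adaptation: $\hat c_{t+1}=\hat c_t-\phi_t^\top e_t$\;
}
Set $\check c_t=\hat c_{T+1}+\phi_t^\top e_t$ for all $t$, and $G^{(i)}(\Theta)=\frac1{4D^2T^2}\sum_te_t^\top\phi(x_t;\Theta)\check c_t$\;
Meta-adaptation: $\Th_j^{(i+1)}=(1+\eta_j^2)^{-1/2}\big(\Th_j^{(i)}-\eta_j\nabla_{\Theta_j}G^{(i)}(\Th^{(i)})\big)$ for all $j$\;
}
\end{algorithm}

If $\check c_t$ is replaced by $\hat c_t$ and the saturation is inactive, $\nabla G^{(i)}$ is a positive multiple of the gradient of $\sum_t\|\phi(x_t;\Theta)\hat c_t-y_t\|^2$. That is the meta-gradient in \cite[Table 4]{shi}.

\textbf{Design goal.} Suppose that a factorization $f=\phi b$ with $\|\phi\|\le1$ and $\|b\|\le\Gamma$ were known. The classical bound for gradient adaptation, with a gain tuned to $W$, $\Gamma$ and $T$, is $E\le W+\Gamma/\sqrt T$ \cite{clw}. We want this bound for the best factorization, knowing only $D$.

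\section{Main theoretical results}

\subsection{Bilinear case}
Let $Y_t^{(i)}$ be the basis matrix used at step $t$ of environment $i$. We assume only that $\|Y_t^{(i)}\|\le1$. In particular, the basis may change over time and depend on the whole past. For $\Gamma,\Lambda\ge0$ define
\begin{equation}\label{eq:Delta}
\Delta(\Gamma,\Lambda)=\frac{3D^2}{K}+\min\{2\Gamma\xi,\;T\xi^2\},\qquad\text{where}\quad\xi^2=\frac{36D^2\Lambda^2\log(1/\sigma)}{\sqrt K}.
\end{equation}

\begin{theorem}[$\ACE$ bound with bilinear model]\label{thm:main}
Consider any run of Algorithm~\ref{alg}. Let $U\in\R^{p\times h}$ and $b^{(1)},\dots,b^{(N)}\in\R^h$, with $h$ arbitrary, satisfy $\|U\|_F\le\Lambda$,
\[
\|Y_t^{(i)}U\|\le1\ \text{ and }\ \|b^{(i)}\|\le\Gamma\ \text{ for all }i,t,\qquad\frac1{NT}\sum_{i,t}\|Y_t^{(i)}Ub^{(i)}-f_t^{(i)}\|^2\le\varepsilon^2 .
\]
Then
\[
\ACE\le\frac\gamma{1-\rho}\sqrt{\Big(W+\varepsilon+\frac\Gamma{\sqrt T}\Big)^2+\Delta(\Gamma,\Lambda)} .
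\]
\end{theorem}

The theorem is deterministic, and $U$ and $b^{(i)}$ may be chosen after the run. With $K=N$, the term $\Delta$ is $\tilde O(N^{-1/2})$ for fixed $T$ and $\tilde O(N^{-1/4})$ uniformly in $T$. The complexity $\Lambda$ of the representation enters only through $\Delta$. In Example~\ref{ex} we have $\Lambda=\sqrt p$ and $\Gamma=1$, so the limiting bound is $W+1/\sqrt T$, compared with $W+\sqrt{p/T}$ for adaptation in the fixed basis.

\textbf{Proof sketch.} Put $g_t=Y_t^\top e_t$ and define, for environment $i$,
\begin{equation}\label{eq:A}
A_i=\frac1{4D^2T^2}\sum_{s\ne t}g_tg_s^\top .
\end{equation}
This matrix is symmetric, has norm at most one, and records the correlations between errors at different times. The proof shows that the average of the $A_i$ has no large positive eigenvalue. The errors then look uncorrelated through every representation, including the unknown best one, and this gives the bound. We never have to identify $U$ or show that the weights converge.

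The leave-one-out state makes the meta-gradient equal to $-A_i\Th$. Apart from weight decay, training therefore multiplies block $j$ by $M(j)$, where
\begin{equation}\label{eq:M}
M(z)=\Big(I+\frac{z}{2N}A_N\Big)\cdots\Big(I+\frac z{2N}A_1\Big).
\end{equation}
Feedback keeps these products small, because the weights can grow only as fast as the predictions cancel a bounded force.

\begin{lemma}[Dissipation]\label{lem:diss}
In every run, $\|\Th^{(i)}\|_F^2\le K/T$ for all $i\le N+1$, and
\[
\frac1{NT}\sum_{i,t}e_t^{(i)\top}\hat f_t^{(i)}\le\frac{5D^2}{4K}.
\]
\end{lemma}

The $A_i$ do not commute, so one small product need not imply a small top eigenvalue. Small products at $K$ equally spaced rates do imply it.

\begin{lemma}[Growth at finitely many rates]\label{lem:growth}
Let $A_1,\dots,A_N$ be any real symmetric matrices of norm at most one. Let $4\le K\le N$ and $L\ge1$. If $\|M(j)\|\le Le^{j^2/(8N)}$ for $j=1,\dots,K$, then
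\[
\lambda_{\max}\Big(\frac1N\sum_{i=1}^NA_i\Big)\le\frac{2\log(K^3L)}{\sqrt K}.
\]
\end{lemma}

The idea of controlling the top eigenvalue by averaging over learning rates appears in recent work on online PCA \cite{linmem}. Lemma~\ref{lem:growth} is a deterministic version for a fixed finite set of rates, which is what the closed loop requires. Full proofs are in the Appendix.

\subsection{Fundamental limits}

\begin{theorem}[Lower bounds]\label{thm:lower}
Consider the scalar system with $f_0=0$ and $B=1$, for which $\gamma/(1-\rho)=1$. Let $\Gamma>0$, $T\ge1$ and $0<\epsilon<W$.
\begin{enumerate}
\item[(a)] There is an $f$ with $\Gamma(f)\le\Gamma$ and a randomized adversary such that, for every $N$, every controller has $\E\,\ACE\ge W+\Gamma/\sqrt T-2\epsilon$. This holds even if the controller knows $f$ and is told $c^{(i)}$ after environment $i$.
\item[(b)] For every controller that does not know $f$ and keeps no information between environments, there is an $f$ with $\Gamma(f)\le\Gamma$ and an adversary such that $\E\,\ACE\ge W+\Gamma-2\epsilon$.
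\end{enumerate}
\end{theorem}

Part (a) shows that the leading term of Theorem~\ref{thm:main} is exact in the worst case. Part (b) covers every frozen representation combined with any inner-adapter that restarts in each environment.

\subsection{Both changes to OMAC are needed}

\begin{proposition}\label{prop:fail}
Let $T\ge3$ and $D=2$, and consider the disturbance-free system $x_{t+1}=\frac12x_t+u_t-c$ with $c\in[\frac14,1]$. Run the inner loop of Algorithm~\ref{alg}, with any latent dimension, together with one of these meta-adapters, with or without weight decay:
\begin{enumerate}
\item[(a)] the original gradient, which uses $\hat c_t$, with rates that may vary across columns and environments;
\item[(b)] the leave-one-out gradient with a single constant rate.
\end{enumerate}
In each case there are a $\delta>0$ and a continuous basis $Y:\R\to\R^{1\times2}$, with $\|Y\|\le1$ and a nonzero constant first entry, for which the following holds. If $\|\Th^{(1)}\|_F\le\delta$ and all rates lie in $(0,\delta]$, then some environment sequence forces $\ACE\ge1/8$ for every $N$. The sequence is constant in (a) and periodic in (b).
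\end{proposition}

Both instances are realizable with $h=1$ and $\Gamma=1$. By Theorem~\ref{thm:main}, LOMAC achieves $\ACE\le2/\sqrt T+o(1)$ on them as $K\to\infty$. Its rates and initialization are also below $\delta$ once $K$ and $N/K$ are large.

\section{Deep LOMAC}
We now let $Y$ be the last hidden layer of a fully connected network with $d\ge1$ hidden layers of width $m$:
\[
\psi_0(x)=\frac{(x/R,\,1)}{\sqrt2},\qquad\psi_l(x;V)=\frac{\tanh(V_l\psi_{l-1})}{\sqrt m},\qquad Y(x;V)=I_n\otimes\psi_d(x;V)^\top .
\]
Thus $p=nm$, $\|Y\|\le1$, and $\phi=Y(x;V)\Th$ is a network with a general linear output layer. The hidden weights $V=(V_1,\dots,V_d)$ start with independent $\mathcal N(0,1)$ entries. Deep LOMAC is Algorithm~\ref{alg} together with the update $V^{(i+1)}=V^{(i)}-\eta_1\nabla_VG^{(i)}$, so every layer is trained by backpropagation on the same cost.

Define the conjugate kernels \cite{dfs} by $k_0(x,x')=\psi_0(x)^\top\psi_0(x')$ and $k_l(x,x')=\E[\tanh Z(x)\tanh Z(x')]$, where $Z$ is a centered Gaussian process with covariance $k_{l-1}$. Let $\Hs_l$ be the reproducing kernel Hilbert space of $k_l$ on $\X$. For a matrix-valued function put $\|\phi\|_{\Hs_d}^2=\sum_{a,b}\|\phi_{ab}\|_{\Hs_d}^2$.

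\begin{theorem}[$\ACE$ bound with deep learning]\label{thm:deep}
There is an absolute constant $C$ with the following property. Let $\nu,\delta\in(0,1)$ and
\[
m\ge C^d\Big(\frac K\nu+\frac n{\nu^4}\log\frac2{\nu\delta}\Big).
\]
With probability at least $1-\delta$ over $V^{(1)}$, the following holds for all $f$, all adversaries and all $\phi^*:\X\to\R^{n\times h}$ at once. If $\|\phi^*\|_{\Hs_d}\le\Lambda$, and if $\|\phi^*(x)\|\le1$, $\|b(c)\|\le\Gamma$ and $\|f(x,c)-\phi^*(x)b(c)\|\le\varepsilon$ for all $x\in\X$ and all $c$, then Deep LOMAC has
\[
\ACE\le\frac\gamma{1-\rho}\sqrt{\Big(W+\varepsilon+\frac\Gamma{\sqrt T}+2\nu\Gamma\Lambda\Big)^2+\Delta(\Gamma,\Lambda)} .
\]
\end{theorem}

The algorithm does not depend on $\Lambda$, so we can pass to all continuous representations.

\begin{corollary}\label{cor:universal}
Take $K=N$, $m=\lceil C^d(N^{5/4}+nN\log(2N/\delta))\rceil$ and $\Th_j^{(1)}=I/(K\sqrt{2pT})$. With probability at least $1-\delta$, Deep LOMAC has
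\[
\ACE\le\frac\gamma{1-\rho}\Big(W+\frac{\Gamma(f)}{\sqrt T}\Big)+o(1)\qquad\text{as }N\to\infty,
\]
where the $o(1)$ term does not depend on the environments or disturbances. If $f(x,c)=\phi(x)b(c)$ for some continuous $\phi:\X\to\R^{n\times h}$, then $\Gamma(f)\le\sqrt h\,\sup\|f\|$.
\end{corollary}

\textbf{Remark on the role of the hidden layers.} As in \cite{daniely}, the hidden weights move little at this width, and the learning is carried by the product of the two top layers $\Th$ and $\hat c$. That product is not linearized. The kernel $\phi(x)\phi(x')^\top$ used for adaptation starts near zero and is learned, as Theorem~\ref{thm:lower}(b) shows it must be. If the hidden layers are trained faster, or by another optimizer, Theorem~\ref{thm:main} still applies, with $\varepsilon$ measured on the features they produce.

\section{Related work}

\textbf{Adaptive control and online control.} The model and Lemma~\ref{lem:iss} are from \cite{shi}. When $c^{(i)}$ is revealed, their bilinear bounds have a better dependence on $N$ than ours, since the outer problem is then convex. Regret bounds are known for single-environment nonlinear adaptation \cite{boffi}, and for wide networks that compete with one fixed network controller \cite{chen}. Lee et al.\ \cite{lee} study shared representations for linear-quadratic control with stochastic noise. Our benchmark, and the random-sign argument behind Theorem~\ref{thm:lower}(a), come from Cesa-Bianchi, Long and Warmuth \cite{clw}. Tuning a filter until its errors are uncorrelated goes back to Mehra \cite{mehra}.

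\textbf{Meta-learning and representation learning.} Gradient-based meta-learning recovers a linear representation from random diverse tasks with Gaussian inputs \cite{collins,yuksel}. Guarantees for arbitrary task sequences use other methods. These include exponential weights over representations \cite{alquier}, convex surrogate objectives \cite{khodak,denevi}, multi-task empirical risk minimization \cite{wang}, and deliberate exploration in bandits \cite{duong}. We analyze gradient descent on the network weights themselves, with inputs generated by the closed loop.

\textbf{Online matrix factorization.} Non-convex online gradient descent has low regret when it approximates mirror descent under a reparameterization \cite{ghai,barakat}. A related argument covers Oja's algorithm with commuting rewards \cite{garber}. For general rewards, a fixed step size can give linear regret \cite{linreg}, and Proposition~\ref{prop:fail}(b) is a closed-loop instance of that phenomenon. The closest work to Lemma~\ref{lem:growth} is \cite{linmem}, which obtains nearly optimal regret against oblivious rewards from one random step size. Complex-analytic comparisons between matrix sums and products also underlie \cite{sbt}. Lemma~\ref{lem:diss} is in the spirit of the wealth arguments of defensive forecasting and coin betting \cite{vovk,orabona}.

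\section{Concluding remarks}
A modified Deep OMAC learns, by gradient descent alone, to meet the error bound of the best representation. The original update can fail to do so. Three limitations remain. First, our latent dimension is $Kp$, so the result does not cover the narrow latent states used in practice. Second, the finite-sample rate depends on a kernel norm of the representation, and we do not show that training the hidden layers improves it. Third, optimality is over the class $\Gamma(f)\le\Gamma$. For a fixed rank $h\ll T$ and $W>0$, least squares with the true features has a better dependence on $T$ than our bound, and we have not analyzed a least-squares inner-adapter.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:iss}}
Since $x_{t+1}=f_0(x_t)+e_t$, Assumption~\ref{ass} gives $\sum_t\|x_{t+1}\|\le\frac\gamma{1-\rho}\sum_t\|e_t\|$ in each environment. Average over environments and apply the Cauchy--Schwarz inequality.\qed

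\subsection{Proof of Lemma~\ref{lem:diss}}
Fix an environment $i$, and write $\Th=\Th^{(i)}$ and $z_t=\phi_t\hat c_t$. The inner loop gives
\[
\hat c_t=-\Th^\top\sum_{s<t}g_s,\qquad\check c_t=-\Th^\top\sum_{s\ne t}g_s .
\]
Therefore $\nabla_\Theta G^{(i)}=\frac1{4D^2T^2}\sum_tg_t\check c_t^\top=-A_i\Th$, and
\begin{equation}\label{eq:update}
\Th_j^{(i+1)}=(1+\eta_j^2)^{-1/2}(I+\eta_jA_i)\Th_j^{(i)} .
\end{equation}
We also have
\begin{equation}\label{eq:gain}
\sum_te_t^\top z_t=-\sum_{s<t}g_t^\top\Th\Th^\top g_s=-2D^2T^2\langle A_i,\Th\Th^\top\rangle .
\end{equation}
The point $\hat f_t$ is the projection of $z_t$ onto a ball that contains $y_t$. Hence $(z_t-\hat f_t)^\top(y_t-\hat f_t)\le0$, that is, $e_t^\top\hat f_t\le e_t^\top z_t$.

By \eqref{eq:update} and $\|A_i\|\le1$,
\[
(1+\eta_j^2)\|\Th_j^{(i+1)}\|_F^2\le(1+\eta_j^2)\|\Th_j\|_F^2+2\eta_j\langle A_i,\Th_j\Th_j^\top\rangle .
\]
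Define the storage function $H_i=\sum_j\frac{1+\eta_j^2}{j}\|\Th_j^{(i)}\|_F^2$. Divide the last inequality by $j$, sum over $j$, and use $2\eta_j/j=1/N$ and \eqref{eq:gain}. This yields
\begin{equation}\label{eq:diss}
H_{i+1}\le H_i+\frac1N\langle A_i,\Th\Th^\top\rangle\le H_i-\frac1{2D^2T^2N}\sum_te_t^\top\hat f_t .
\end{equation}
Since $\eta_j\le\frac12$, condition \eqref{eq:init} gives $H_1\le\frac5{8KT}$. Summing \eqref{eq:diss} and using $H_{N+1}\ge0$ gives
\[
\frac1{NT}\sum_{i,t}e_t^\top\hat f_t\le2D^2TH_1\le\frac{5D^2}{4K}.
\]
Next, $-e_t^\top\hat f_t=y_t^\top\hat f_t-\|\hat f_t\|^2\le D^2/4$. So \eqref{eq:diss} also gives $H_{i+1}\le H_i+\frac1{8TN}$, and $H_i\le1/T$ for all $i\le N+1$. Finally, $\|\Th^{(i)}\|_F^2\le KH_i\le K/T$.\qed

\subsection{Proof of Lemma~\ref{lem:growth}}
Let $\lambda$ be the top eigenvalue of $\frac1N\sum_iA_i$, with real unit eigenvector $v$. The real polynomial $q(z)=v^\top M(z)v$ has $q(0)=1$ and $q'(0)=\lambda/2$.

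\emph{Step 1: from the integers to an interval.} We claim that
\begin{equation}\label{eq:interp}
|q(x)|\le K^2Le^{x^2/N}\qquad\text{for }2\le x<K/2 .
\end{equation}
Let $r=\lfloor x\rfloor$, so that $2r+1\le K$. Interpolate $q$ at the $s=2r+2$ nodes $0,1,\dots,2r+1$. The distances from $x$ to these nodes are at most $r+1,\dots,1,1,\dots,r+1$. Any product of a subset of them is therefore at most $((r+1)!)^2$.

The Lagrange basis polynomial of node $k$ has a denominator of modulus $k!(2r+1-k)!\ge r!(r+1)!$. Its value at $x$ thus has modulus at most $r+1$.

The Taylor coefficients of $q$ are dominated in modulus by those of $(1+z/(2N))^N$, and hence by those of $e^{z/2}$. So $|q^{(s)}|\le2^{-s}e^{s/2}\le1$ on $[0,s]$, and the interpolation remainder is at most $((r+1)!)^2/s!\le1$. Altogether,
\[
|q(x)|\le2(r+1)^2Le^{(2r+1)^2/(8N)}+1 .
\]
Since $2(r+1)^2+1\le(K+1)^2/2+1\le K^2$ and $(2r+1)^2\le8x^2$, this proves \eqref{eq:interp}.

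\emph{Step 2: from the positive axis to the derivative at zero.} If $\operatorname{Re}\omega\ge0$ and $a\in[-1,1]$, then $|1+\omega a|\le|1+\omega|$. Each $A_i$ is symmetric, so $\|I+\omega A_i\|\le|1+\omega|$. It follows that
\[
\Phi(z)=q(z)\Big(1+\frac z{2N}\Big)^{-N}
\]
satisfies $|\Phi|\le1$ on the closed right half-plane. Also $\Phi(0)=1$ and $\Phi'(0)=(\lambda-1)/2$.

For $\operatorname{Re}\zeta>0$, the number $1+\zeta^2$ avoids $(-\infty,1]$, so its principal square root has positive real part. Hence
\[
\Psi(\zeta)=\Phi\big(\sqrt K/\sqrt{1+\zeta^2}\big)
\]
is holomorphic and bounded by one on the right half-plane. For $|y|<1$ its boundary value at $\mathrm iy$ is $\Phi(\sqrt K/\sqrt{1-y^2})$. The logarithm of the modulus of a nonzero bounded holomorphic function is at most the Poisson integral of its boundary values \cite[Chapter II]{garnett}. Discarding the nonpositive contribution of $|y|\ge1$, we get for $\tau>0$
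\[
\tau\log|\Psi(\tau)|\le\frac1\pi\int_{-1}^1\frac{\tau^2}{\tau^2+y^2}\log|\Psi(\mathrm iy)|\,dy .
\]
Let $\tau\to\infty$. The left side tends to $\sqrt K\,\Phi'(0)$, and monotone convergence applies on the right. Substituting $y=\sin\vartheta$ gives
\begin{equation}\label{eq:poisson}
\frac{\lambda-1}2\le\E\,\frac{\log|\Phi(X)|}{X},\qquad X=\frac{\sqrt K}{\cos\vartheta},\quad\vartheta\sim\mathrm{Unif}(0,\pi/2).
\end{equation}

\emph{Step 3: conclusion.} For every $x\ge\sqrt K\ge2$ we have
\begin{equation}\label{eq:point}
\frac{\log|\Phi(x)|}x+\frac12\le\frac{\log(K^2L)}{\sqrt K}+\frac9{8K}\min\{x,K/2\} .
\end{equation}
For $x\ge K/2$ this follows from $|\Phi|\le1$. For $x<K/2$ it follows from \eqref{eq:interp}, the inequality $N\log(1+\frac x{2N})\ge\frac x2-\frac{x^2}{8N}$, and $K\le N$.

For $x\ge\sqrt K$ we have $\Pr(X>x)=\frac2\pi\arcsin(\sqrt K/x)\le\sqrt K/x$. Since $K\ge4$,
\[
\E\min\{X,K/2\}\le\sqrt K\Big(1+\log\frac{\sqrt K}2\Big)\le\frac89\sqrt K\log K .
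\]
Inserting \eqref{eq:point} into \eqref{eq:poisson} now gives $\lambda/2\le\log(K^3L)/\sqrt K$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
By \eqref{eq:update}, $M(j)\Th_j^{(1)}=(1+\eta_j^2)^{N/2}\Th_j^{(N+1)}$. Lemma~\ref{lem:diss} and \eqref{eq:init} then give
\[
\|M(j)\|\le\frac{\sqrt K}\sigma e^{j^2/(8N)},\qquad j=1,\dots,K .
\]
Apply Lemma~\ref{lem:growth} to the realized matrices $A_i$, with $L=\sqrt K/\sigma$. Since $K\le1/\sigma$,
\[
\frac1N\sum_iA_i\preceq\frac{9\log(1/\sigma)}{\sqrt K}I .
\]
In each environment, definition \eqref{eq:A} gives
\[
\Big\|U^\top\sum_tg_t\Big\|^2=\sum_t\|U^\top g_t\|^2+4D^2T^2\langle A_i,UU^\top\rangle .
\]
Moreover $\|U^\top g_t\|\le\|e_t\|$, because $\|Y_tU\|\le1$. With $\xi$ as in \eqref{eq:Delta}, averaging over $i$ yields
\begin{equation}\label{eq:white}
\frac1N\sum_i\Big\|U^\top\sum_tg_t^{(i)}\Big\|^2\le TE^2+T^2\xi^2 .
\end{equation}

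Let $r_t=Y_tUb^{(i)}-y_t$. Its root mean square over all $(i,t)$ is at most $W+\varepsilon$. Since $e_t=\hat f_t+r_t-Y_tUb^{(i)}$,
\[
\|e_t\|^2=e_t^\top\hat f_t+e_t^\top r_t-g_t^\top Ub^{(i)} .
\]
Average this over $(i,t)$. Bound the first term by Lemma~\ref{lem:diss}, the second by Cauchy--Schwarz, and the third by Cauchy--Schwarz and \eqref{eq:white}:
\begin{equation}\label{eq:E}
E^2\le\frac{5D^2}{4K}+E(W+\varepsilon)+\Gamma\sqrt{E^2/T+\xi^2}.
\end{equation}
Put $a=W+\varepsilon+\Gamma/\sqrt T$. By Lemma~\ref{lem:iss} it suffices to show $E^2\le a^2+\Delta$, so we may assume $E>\Gamma/\sqrt T$. Then
\[
\Gamma\sqrt{E^2/T+\xi^2}-\frac{\Gamma E}{\sqrt T}\le\min\Big\{\Gamma\xi,\frac{\Gamma\sqrt T\xi^2}{2E}\Big\}\le\frac12\min\{2\Gamma\xi,T\xi^2\}.
\]
Hence \eqref{eq:E} gives $E^2\le Ea+\Delta/2\le(E^2+a^2+\Delta)/2$, as required.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\chi_1,\dots,\chi_T:\R\to[0,1]$ be continuous with disjoint supports, and with $\chi_t=1$ on the set $\mathcal Z_t=(t-1)\epsilon/T+\epsilon\mathbb Z$. Note that $x_1=0\in\mathcal Z_1$. Let $s_1,\dots,s_T$ be independent uniform signs, and suppose that the force in the current environment is $\alpha\sum_ts_t\chi_t(x)$ for some $\alpha>0$.

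The adversary plays $w_t=-(W-\epsilon)s_t+\delta_t$, choosing $|\delta_t|\le\epsilon$ so that $x_{t+1}\in\mathcal Z_{t+1}$. Then $|w_t|\le W$, $f_t=\alpha s_t$, and
\[
x_{t+1}=u_t-(W-\epsilon+\alpha)s_t+\delta_t .
\]
The observations made in this environment before $u_t$ is chosen do not involve $s_t$. If $u_t$ is independent of $s_t$, then $\E|x_{t+1}|\ge W+\alpha-2\epsilon$.

For (a), take $f(x,c)=\sum_tc_t\chi_t(x)$ with $c\in\{\pm\Gamma/\sqrt T\}^T$, and draw fresh signs in each environment. Then $\alpha=\Gamma/\sqrt T$ and $u_t$ is independent of $s_t$. The representation $\phi=(\chi_1,\dots,\chi_T)$ shows that $\Gamma(f)\le\Gamma$.

For (b), draw the signs once and take $f(x,c)=\Gamma\sum_ts_t\chi_t(x)$, so that $\alpha=\Gamma$. The representation $\phi=\sum_ts_t\chi_t$ shows that $\Gamma(f)\le\Gamma$. The controller keeps nothing from earlier environments, so $u_t$ is again independent of $s_t$. Some fixed choice of signs attains at least the average.\qed

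\subsection{Proof of Proposition~\ref{prop:fail}}
Let $Y(x)=(\alpha,\chi(x))/\sqrt2$, with $0<\alpha\le1$ and a continuous $\chi:\R\to[-1,1]$ to be chosen. At $\Th=0$ we have $e_t=-c$, and the states are the distinct points $\bar x_t(c)=-2c(1-2^{1-t})$. For fixed $c$, the trajectory and the vectors $g_t$ are continuous functions of $P=\Th\Th^\top$. Since $|\bar x_{t+1}(c)|\ge1/4$, it suffices to show that $P$ remains in a small neighborhood of zero forever. We absorb the factor $1/(4D^2T^2)$ into the learning rates. Weight decay multiplies columns by scalars in $(0,1]$, which preserves all the bounds below.

(a) Take $c=1$ and $\alpha=1/(T-1)$. Let $\chi(\bar x_1)=1$, $\chi(\bar x_T)=-1$, and $\chi(\bar x_t)=0$ for $1<t<T$. The original update maps a column $\theta$ to $(I+\eta S(P))\theta$, where $S(P)=\sum_{s<t}g_tg_s^\top$. Direct calculation gives
\[
S(0)=\frac12\begin{pmatrix}\frac T{2(T-1)}&1\\-1&-1\end{pmatrix}.
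\]
For $T\ge3$ its trace is negative and its determinant is positive. So there is $Q\succ0$ with $QS(0)+S(0)^\top Q=-I$. For all sufficiently small $P$ and $\eta$ it follows that $(I+\eta S(P))^\top Q(I+\eta S(P))\preceq Q$. By induction, $\mathrm{tr}(QP)$ never increases if it starts small enough.

(b) Take $\alpha^2=1/(4T(T-1))$ and $\chi(0)=0$, and use the environments $c=1,\frac12,\frac14$. For $t\ge2$ their trajectories lie in the disjoint intervals $(-2c,-c]$. Let $\chi$ vanish on these trajectories except at $(\bar x_2(c),\bar x_3(c))$, where it equals $(1,-1)$, $(\frac12,\frac12)$ and $(-\frac12,-\frac12)$, respectively. At $P=0$, the matrix $\sum_{s\ne t}g_tg_s^\top$ then equals $c^2/2$ times
\[
C_1=\begin{pmatrix}\frac14&0\\0&-2\end{pmatrix},\qquad C_2=\begin{pmatrix}\frac14&\beta\\\beta&\frac12\end{pmatrix},\qquad C_3=\begin{pmatrix}\frac14&-\beta\\-\beta&\frac12\end{pmatrix},
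\]
respectively, where $\beta=\alpha(T-1)>0$. The top eigenvectors are $(1,0)$ and $(\cos\vartheta,\pm\sin\vartheta)$ for some $\vartheta\in(\pi/4,\pi/2)$.

Let $J(\tau)=e^{\tau C_3}e^{\tau C_2}e^{\tau C_1}$. Its determinant is $e^{-\tau/4}$. Its trace equals $2$ at $\tau=0$, and for large $\tau$ has the sign of $\cos^2\vartheta\cos2\vartheta<0$. Fix $\tau>0$ at which the trace vanishes. By the Cayley--Hamilton theorem, $J(\tau)^2=-e^{-\tau/4}I$.

Given the rate $\eta$, cycle through the three environments, repeating $c$ for $\lceil2\tau/(c^2\eta)\rceil$ outer iterations. Within two cycles, all partial products of the update matrices are bounded by a constant independent of $\eta\le1$. So $P$ stays small during these cycles if it starts small. The full product over two cycles tends to $J(\tau)^2$ as $\eta$ and the starting value of $P$ tend to zero. Its norm is therefore below one when both are small enough. Thus $\|\Th\|_F$ is no larger after two cycles than before, and induction finishes the proof.\qed

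\subsection{Proof of Theorem~\ref{thm:deep}}
\emph{Step 1: the kernel at initialization.} This step follows the approach of \cite{dfs}. Let $\hat k_l(x,x')=\psi_l(x;V^{(1)})^\top\psi_l(x';V^{(1)})$ and $\tau=\nu^2/(16\cdot3^d)$. Take a $\tau R$-net of $\X$ with at most $(3/\tau)^n$ points.

Given the earlier layers, $\hat k_l(x,x')$ is an average of $m$ independent variables in $[-1,1]$. By Hoeffding's inequality, it is within $\tau$ of its conditional mean except with probability $2e^{-m\tau^2/2}$. That mean is $\E[\tanh Z\tanh Z']$ for a centered Gaussian pair whose covariance is given by $\hat k_{l-1}$. The function $\tanh$ and its first two derivatives are bounded by one. By Gaussian interpolation, this expectation is therefore $2$-Lipschitz in the covariance for the entrywise maximum norm. If all these events hold, induction on $l$ gives $|\hat k_d-k_d|\le2^d\tau$ on pairs of net points.

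Since $m\ge n+1$, each $\|V_l^{(1)}\|$ is at most $3\sqrt m$ except with probability $e^{-m/2}$. Then $\psi_d(\cdot;V^{(1)})$ is $3^d/R$-Lipschitz. The canonical feature map of $k_d$ is $1/R$-Lipschitz, and both maps have norm at most one. Hence
\begin{equation}\label{eq:kernel}
\sup_{\X\times\X}|\hat k_d-k_d|\le(2^d+2\cdot3^d+2)\tau\le\nu^2/4 .
\end{equation}
The total failure probability is at most $2d(3/\tau)^{2n}e^{-m\tau^2/2}+de^{-m/2}$, which is at most $\delta$ for a large enough $C$. The rest of the proof is deterministic.

\emph{Step 2: movement of the hidden layers.} On the ball $\|V-V^{(1)}\|_F<\sqrt m$, every layer has norm at most $4\sqrt m$. For $V,V'$ in this ball,
\[
\|\psi_l(x;V)-\psi_l(x;V')\|\le\frac{\|V_l-V_l'\|}{\sqrt m}+4\|\psi_{l-1}(x;V)-\psi_{l-1}(x;V')\| .
\]
So $V\mapsto\psi_d(x;V)$ is $\kappa$-Lipschitz there, with $\kappa=4^d/\sqrt m$.

Lemma~\ref{lem:diss} holds for any sequence of bases, and it gives $\|\Th\check c_t\|\le2DT\|\Th\|^2\le2DTK$. Therefore $\|\nabla_VG^{(i)}\|_F\le K\kappa$ inside the ball, and each update moves $V$ by at most $K\kappa/(2N)$. For $C\ge16$ we have $K\kappa/2<\sqrt m$, so by induction $V^{(i)}$ never leaves the ball. Thus
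\begin{equation}\label{eq:drift}
\|\psi_d(x;V^{(i)})-\psi_d(x;V^{(1)})\|\le K\kappa^2/2\le\nu/2\qquad\text{for all }i\text{ and }x\in\X .
\end{equation}

\emph{Step 3: a comparator.} For a signed measure $\mu$ on $\X$, write $k(\mu,\mu)=\iint k\,d\mu\,d\mu$. Let $\varphi\in\Hs_d$ have norm one. By Hahn--Banach duality, the uniform distance from $\varphi$ to the compact convex set $\{\psi_d(\cdot;V^{(1)})^\top v:\|v\|\le1\}$ equals
\[
\sup_{\|\mu\|_{\mathrm{TV}}\le1}\Big(\int\varphi\,d\mu-\hat k_d(\mu,\mu)^{1/2}\Big).
\]
Since $\int\varphi\,d\mu\le k_d(\mu,\mu)^{1/2}$, this distance is at most $\nu/2$ by \eqref{eq:kernel}. Apply this, after scaling, to each entry of $\phi^*$, and use \eqref{eq:drift}. We obtain $U_0\in\R^{nm\times h}$ with $\|U_0\|_F\le\Lambda$ and
\[
\|Y(x;V^{(i)})U_0-\phi^*(x)\|\le\nu\Lambda\qquad\text{for all }i\text{ and }x\in\X .
\]
Set $U=U_0/(1+\nu\Lambda)$ and $b^{(i)}=(1+\nu\Lambda)b(c^{(i)})$. These satisfy the hypotheses of Theorem~\ref{thm:main} with $(\Lambda,\Gamma,\varepsilon)$ replaced by
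\[
\Big(\frac\Lambda{1+\nu\Lambda},\ (1+\nu\Lambda)\Gamma,\ \varepsilon+\nu\Lambda\Gamma\Big).
\]
This replacement does not increase $\Delta$, and it increases $\varepsilon+\Gamma/\sqrt T$ by at most $2\nu\Gamma\Lambda$.\qed

\subsection{Proof of Corollary~\ref{cor:universal}}
We first show that $\Hs_d$ is dense in $C(\X)$. Suppose that a signed measure $\mu$ annihilates $\Hs_l$, where $l\ge1$. Then $k_l(\mu,\mu)=0$, so $\int\tanh Z\,d\mu=0$ almost surely, where $Z$ is the Gaussian process with covariance $k_{l-1}$. This process has a continuous version because its feature map is Lipschitz. The support of its law in $C(\X)$ is the closure of $\Hs_{l-1}$ \cite{vdv}. Hence $\int\tanh\varphi\,d\mu=0$ for every $\varphi\in\Hs_{l-1}$.

If $l\ge2$, replace $\varphi$ by $s\varphi$, divide by $s$ and let $s\to0$. This shows that $\mu$ annihilates $\Hs_{l-1}$, so we may descend to $l=1$. The space $\Hs_0$ consists of the affine functions. A finite signed measure that annihilates a bounded nonconstant activation composed with every affine function is zero \cite{hornik}. So $\mu=0$, and density follows.

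Assume $\Gamma(f)<\infty$ and fix $\epsilon\in(0,1)$. Choose a continuous $\phi$ and vectors $b(c)$ with $\|\phi\|\le1$, $\|b\|\le\Gamma=\Gamma(f)+\epsilon$ and $\|f-\phi b\|\le\epsilon$. Choose $\phi^*$ with entries in $\Hs_d$ that is uniformly within $\epsilon$ of $(1-\epsilon)\phi$. Then $\|\phi^*\|\le1$ and $\|f-\phi^*b\|\le\epsilon(1+2\Gamma)$.

Apply Theorem~\ref{thm:deep} with $\nu=N^{-1/4}$. The norm $\Lambda=\|\phi^*\|_{\Hs_d}$ does not depend on $N$, and $\log(1/\sigma)=O(\log N)$. So $\nu\Gamma\Lambda$ and $\Delta(\Gamma,\Lambda)$ tend to zero. The event in Theorem~\ref{thm:deep} covers all $\phi^*$ at once, and $\epsilon$ is arbitrary. This proves the first claim.

For the second claim, $|b|_\phi=\sup_{x\in\X}\|\phi(x)b\|$ is a seminorm on $\R^h$. Apply John's theorem on the quotient by its null space. It gives a linear map $Q$ with $|b|_\phi\le\|Qb\|\le\sqrt h\,|b|_\phi$ for all $b$. Then $f=(\phi Q^\dagger)(Qb)$, with $\|\phi(x)Q^\dagger\|\le1$ and $\|Qb(c)\|\le\sqrt h\,\sup\|f\|$.\qed

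\end{document}
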